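# Optimizing Conditional Value-at-Risk with Portfolios: A Fourth-Root Law for the Regret Against the Best Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Dai, Low and Jaillet bounded the regret of maximizing the *conditional value-at-risk* (CVaR) of a noisy black-box function whose environment can be selected during the optimization. This paper determines how far such bounds can be improved when the learner may spread each query over a portfolio of at most $k$ designs and observes the combined outcome. The benchmark remains the best single design.

For $K$ designs with bounded values and risk level $\alpha$, let $s=\min\{k,K,\lceil1/\alpha\rceil\}$. Up to logarithmic factors, the minimax expected cumulative regret after $T$ queries is $s^{-1/4}\sqrt{KT/\alpha}$, and the minimax expected simple regret is $s^{-1/2}\sqrt{K/(\alpha T)}$. The lower bounds assume at least $s/\alpha$ equally likely environments and $T\ge Ks^{3/2}/\alpha$. The upper bounds hold for every known horizon and every known distribution on a finite set of environments, and do not depend on the size of that set. Under a kernel norm bound, they also hold with $K$ replaced by the information gain of the design space alone.

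## 1 Introduction

Many designs must perform well under conditions that their user cannot control. In risk-averse *Bayesian optimization* (BO), a design $x$ has an unknown outcome $f(x,W)$, where $W$ is an environmental random variable, and the goal is to maximize a risk measure of this outcome [3]. The learner can set the environment in a laboratory or a simulator.

For CVaR, Nguyen et al. [1] proposed CV-UCB and CV-TS. Under a *Gaussian process* (GP) prior, they proved regret bounds of order $\sqrt{T\beta_T\gamma_T}$, where $\beta_T$ is logarithmic and $\gamma_T$ is the information gain over design–environment pairs. With $K$ designs, a set $\mathbb W$ of environments and independent prior values, this is $\tilde O(\sqrt{K|\mathbb W|T})$.

Their analysis bounds the uncertainty in CVaR by the uncertainty in one *value-at-risk* (VaR). It does not use the concavity of CVaR, which VaR lacks. Concavity matters whenever a decision can be divided, as it can in both motivating examples of [1]: a field can be split among fertilizer levels, and capital among trading strategies. Such a portfolio can absorb a weakness of one component that the learner never discovered. We ask how much exploration this saves, keeping the best single design as the benchmark.

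First, we prove lower bounds (Sec. 4.1). With $s=\min\{k,K,\lceil1/\alpha\rceil\}$, portfolios of $k$ designs reduce the order of the cumulative regret by at most $s^{1/4}$, and that of the simple regret by at most $s^{1/2}$. We also give a family of instances on which the VaR regret is $\Omega(\sqrt{K|\mathbb W|T})$ for every $k$.

Second, we give algorithms that attain both CVaR rates (Secs. 3 and 4.2). They explore only with single designs and then commit to one portfolio. The resulting minimax rates are as follows.

| Portfolio size | Cumulative regret | Simple regret |
|---|---|---|
| $k=1$, the protocol of [1] | $\sqrt{KT/\alpha}$ | $\sqrt{K/(\alpha T)}$ |
| general $k$ | $s^{-1/4}\sqrt{KT/\alpha}$ | $s^{-1/2}\sqrt{K/(\alpha T)}$ |
| $k,K\ge1/\alpha$ | $\alpha^{-1/4}\sqrt{KT}$ | $\sqrt{K/T}$ |

The table omits logarithmic factors. It assumes bounded $f$, at least $s/\alpha$ equally likely environments, and $T\ge Ks^{3/2}/\alpha$. In the last row, risk aversion costs nothing in simple regret but still costs $\alpha^{-1/4}$ in cumulative regret.

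**Related works.** Regret bounds for VaR [2] and for CVaR with unknown hyperparameters [4] use the joint information gain, as do those of [1]. The closest work on mixtures is that of Sessa et al. [5]. It finds a near-optimal mixed strategy against the worst environment. Its benchmark, the best mixture, is stronger than ours, and its guarantee is a sample complexity in terms of the joint information gain.

Query costs that are additive in the number of decisions and environments are known for matrix games [6] and for learning from several distributions [7, 8]. An additive structure also appears in robust ranking and selection [9]. These results anticipate the last entry of the table when $|\mathbb W|\lesssim K$. Our bounds need no restriction on $|\mathbb W|$, and they resolve the dependence on the portfolio size. The CVaR convex bandits of [10] have no control over the environment.

An oracle complexity of order $1/(\alpha\varepsilon^2)$ is known for convex CVaR minimization [11]. Multilevel estimation of CVaR from noisy inner evaluations is developed in [12]; see [13] for recent sharp results on related nested estimation problems. Our case $k=1$ needs only this technique and elimination. The contribution of this paper is the dependence on $k$, which to our knowledge is new.

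Our algorithm also borrows randomized levels [14], sampling in proportion to coverage [15], estimation of inverse probabilities by waiting times [16], and the supermartingale analysis of implicit exploration [17]. The lower bound builds on the usual change of measure [18]. Trade-offs between informative and inexpensive actions also drive the lower bounds of [19, 20].

## 2 Background

### 2.1 Conditional Value-at-Risk of a Portfolio

Let $\mathbb X$ be a set of $K\ge2$ designs. Let $W$ have a known distribution $p$ on a finite set $\mathbb W$, and let $f:\mathbb X\times\mathbb W\to[-\frac12,\frac12]$ be fixed and unknown. A *$k$-portfolio* is a probability vector $\pi$ on $\mathbb X$ with at most $k$ nonzero entries. Its outcome is
$$f(\pi,w)\triangleq\sum_x\pi(x)f(x,w).$$
We identify a design with the corresponding 1-portfolio.

For $\alpha\in(0,1)$, VaR is $v(\pi;\alpha)\triangleq\inf\{\tau:P(f(\pi,W)\le\tau)\ge\alpha\}$, and CVaR is
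$$c(\pi)\triangleq\frac1\alpha\int_0^\alpha v(\pi;\alpha')\,d\alpha'=\max_{\tau\in\mathbb R}\Big\{\tau-\frac1\alpha\mathbb E\,(\tau-f(\pi,W))_+\Big\}.\tag{1}$$
The second equality is the Rockafellar–Uryasev formula [21]. Its maximum is attained at $\tau=v(\pi;\alpha)$.

### 2.2 Optimization of CVaR with Portfolios

The horizon $T$ is known. At iteration $t$, the learner selects a $k$-portfolio $\pi_t$ and an environment $w_t$. It observes $f(\pi_t,w_t)$ plus independent $\mathcal N(0,1)$ noise. After $T$ iterations, it recommends a $k$-portfolio $\hat\pi$. With $c_*\triangleq\max_{x\in\mathbb X}c(x)$, the *cumulative regret* and the *simple regret* are
$$R_T\triangleq\sum_{t=1}^T\big(c_*-c(\pi_t)\big),\qquad r_T\triangleq c_*-c(\hat\pi).$$
For $k=1$, $R_T$ is the regret of [1]. For $k>1$, a portfolio can beat every design, so both regrets are signed. We bound their expectations.

The upper bounds use a complexity parameter $\Gamma$ in either of two models.

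* **Unstructured model.** Nothing more is assumed, and $\Gamma\triangleq K$.
* **Kernel model.** Each $f(\cdot,w)$ has norm at most 1 in the reproducing kernel Hilbert space of a known kernel $\kappa$ on $\mathbb X$ with $\kappa(x,x)\le1$. Then $\Gamma\triangleq\lfloor\gamma_T^{\mathbb X}\rfloor+1$, where
$$\gamma_T^{\mathbb X}\triangleq\max_{x_1,\dots,x_T}\tfrac12\log\det\big(I+[\kappa(x_i,x_j)]_{i,j}\big).$$

Neither model assumes any regularity in $w$. The *effective portfolio size* is
$$s\triangleq\min\{k,\Gamma,\lceil1/\alpha\rceil\},$$
so $\alpha s\le2$. The notation $\tilde O$ hides a universal constant and a fixed power of $\log(KT/\alpha)$.

## 3 Algorithms for Optimizing CVaR with Portfolios

Let $\Lambda\triangleq\lceil C_0\log(KT/\alpha)\rceil$ for a large universal constant $C_0$. Each subroutine takes a nonempty set $S\subseteq\mathbb X$ and an accuracy $\varepsilon=2^{-J}$, where $J\ge1$ is an integer and
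$$\varepsilon^2\ge1152\,\Gamma\Lambda/T.\tag{2}$$
Hence $\varepsilon\ge T^{-1/2}$, and $\Lambda\ge\max\{J,\log(2K/(\alpha\varepsilon))\}$. The subroutines query only designs in $S$.

### 3.1 A Multilevel Decomposition of the Shortfall

Let $h_l\triangleq2^{-l}$.

**Lemma 1** (proved in Appendix B). For $w\in\mathbb W$ and $1\le l\le J+2$, $O(\Gamma\Lambda/h_l^2)$ fresh queries yield estimates $F_l(x)$, $x\in S$, each of which satisfies
$$f(x,w)+h_l\le F_l(x)\le f(x,w)+2h_l\tag{3}$$
with probability at least $1-2e^{-\Lambda}$.

We set $F_0\equiv3/2$, which satisfies (3) without any query.

A *candidate* is a pair $a=(x,\tau)$ with $x\in S$ and $\tau\in\varepsilon\mathbb Z\cap[-\frac12,\frac12]$. There are at most $2K/\varepsilon\le e^\Lambda$ candidates. In environment $w$, define
$$u_a\triangleq\tau-f(x,w),\qquad D_l(a)\triangleq(\tau-F_l(x))_+-(\tau-F_{l-1}(x))_+.$$
When (3) holds,
$$0\le D_l(a)\le3h_l\mathbf 1\{u_a>h_l\},\qquad (u_a-2h_l)_+\le\sum_{j=1}^lD_j(a)\le(u_a)_+.\tag{4}$$
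The algorithms clip $D_l$ to $[0,3h_l]$, so they are well defined even when (3) fails.

To estimate CVaR, draw $n_l\triangleq\lceil\Lambda h_l^2/(\alpha\varepsilon^2)\rceil$ independent environments from $p$ for each $l\le J$. Let $\hat D_l(a)$ be the average of $D_l(a)$ over them, and set
$$\hat c(x)\triangleq\max_{a=(x,\tau)}\Big\{\tau-\frac1\alpha\sum_{l=1}^J\hat D_l(a)\Big\}.\tag{5}$$

### 3.2 Selection Strategy of the Environment

Measuring all of $S$ in an environment is expensive. We first run a cheap test of how many candidates suffer a shortfall there.

Fix a distribution $q$ on the candidates, an environment $w$ and a level $l$. A *probe* draws $(x,\tau)\sim q$ and averages $\lceil32\Lambda/h_l^2\rceil$ observations at $(x,w)$. It is a *hit* if the average is at most $\tau-3h_l/4$. With $M\triangleq8\Lambda$, define
$$\nu\triangleq\min\Big\{s,\ \frac{\text{number of probes up to the $M$-th hit}}{M}\Big\}\in[1,s].$$
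With high probability (Appendix B),
$$\nu\,q\{a:u_a>h_l\}\le2,\qquad\text{and}\qquad \nu<s\ \Rightarrow\ \nu\,q\{a:u_a\ge h_l/2\}\ge\tfrac12.\tag{6}$$

We measure $S$ with probability at most $1/\nu$, by drawing $U$ uniformly from $(0,1)$ and requiring $\nu\le1/U$. At most $M\min\{s,1/U\}$ probes decide whether this inequality holds, and determine $\nu$ if it does. No further probes are made.

### 3.3 Selection Strategy of the Portfolio

Algorithm 1 runs multiplicative weights on the objective in (1). Put $\eta\triangleq\alpha\varepsilon/3$ and $\lambda_l\triangleq\varepsilon/h_l$, so $\lambda_l\le1$ for $l\le J$.

---

**Algorithm 1** CV-MIX$(S,\varepsilon)$

Give every candidate weight 1 and set $B=0$. For $i=1,\dots,n\triangleq\lceil1/(\alpha\varepsilon^2)\rceil$:

1. Multiply the weight of each $(x,\tau)$ by $e^{\eta\tau}$. Let $q_i$ be the normalized weights.
2. Independently draw $w\sim p$, a uniform $U$, and a level $l\in\{1,\dots,J\}$ with probability $h_l^2$. With the remaining probability, go to the next $i$.
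3. Probe with $(q_i,w,l)$. The step is *accepted* if $\nu\le1/U$ and $\nu\lambda_l\le1$. An accepted step is *dense* if $\nu<s$.
4. If the step is accepted, compute $F_{l-1}$ and $F_l$. Divide the weight of each $a$ by $1+\nu\lambda_lD_l(a)/(3h_l)$.
5. If the step is dense, also compute $F_{l+2}$. Divide the weight of each $(x,\tau)$ by $1+\nu\lambda_l^2\mathbf 1\{\tau\ge F_{l+2}(x)\}$, and add $\lambda_l^2$ to $B$.
6. Leave the loop if $B\ge24\Lambda$.

Choose one of the executed steps $i$ uniformly. Draw $s$ candidates independently from $q_i$, and return the equally weighted portfolio of their designs, counted with multiplicity.

---

Algorithm 2 first removes poor designs, so that the queries of CV-MIX incur little regret.

---

**Algorithm 2** CV-DIV

Let $\varepsilon$ be the smallest power of two that is at least $50\sqrt{\Gamma\Lambda/(\alpha\sqrt s\,T)}$. If $\varepsilon>1/2$, play arbitrarily. Otherwise, start with $S=\mathbb X$ and do the following until the horizon ends.

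1. For each $j=1,2,\dots$ with $2^{-j}\ge\varepsilon\sqrt s$, compute (5) on $S$ with accuracy $2^{-j}$. Keep the designs whose estimate is within $26j^22^{-j}$ of the largest.
2. Run CV-MIX$(S,\varepsilon)$.
3. Play the returned portfolio, with arbitrary environments.

---

## 4 Theoretical Analysis

### 4.1 Lower Bounds

Our construction has one flawless design. Every other design has two hidden losses.

* A loss of depth about $s\varepsilon$ occurs with probability about $\alpha/s$. The losses of $s$ designs fit into the lower tail together, so a portfolio of flawed designs still loses $\varepsilon$. Detecting one such loss takes about $1/(\alpha s\varepsilon^2)$ queries. When $s=\lceil1/\alpha\rceil$, we use a constant loss $\varepsilon$ instead.
* A loss of depth $\varepsilon\sqrt s$ occurs with probability about $\alpha$. It is equally hard to detect, but it makes every query to the design alone cost $\varepsilon\sqrt s$.

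Diversifying a query reduces the second cost, but reduces the information at least as much. Finding the flawless design therefore costs about $K/(\alpha\sqrt s\,\varepsilon)$, while not finding it costs $\varepsilon T$. Balancing the two gives the following theorem (proved in Appendix A).

**Theorem 1.** Consider the unstructured model with $p$ uniform, $|\mathbb W|\ge s/\alpha$ and $T\ge Ks^{3/2}/\alpha$. Every algorithm satisfies
$$\sup_f\mathbb E R_T\ge\frac1{320}\,s^{-1/4}\sqrt{\frac{KT}\alpha},\qquad \sup_f\mathbb E\,r_T\ge\frac1{320}\,s^{-1/2}\sqrt{\frac K{\alpha T}}.$$
If $s=\lceil1/\alpha\rceil$, then $|\mathbb W|\ge1/\alpha$ suffices.

In these instances, the best design is also the best portfolio. The theorem therefore applies to either benchmark.

For VaR, portfolios cannot remove the dependence on $|\mathbb W|$ (Appendix A).

**Proposition 1.** Consider the unstructured model with $p$ uniform, $\alpha\le1/2$, $|\mathbb W|\ge K$, $|\mathbb W|>1/\alpha$ and $T\ge K^3|\mathbb W|$. If the regret is defined with $v(\cdot;\alpha)$ in place of $c$, then for every $k$ and every algorithm,
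$$\sup_f\mathbb E R_T\ge\sqrt{K|\mathbb W|T}/256.$$

Thus, an argument that gives the same bound for VaR and CVaR cannot reach the upper bounds below.

### 4.2 Upper Bounds

We analyze an *idealized run*, in which any violation of (3) or (6) is corrected. Appendix B defines this run and shows that it coincides with the real one with probability at least $1-1/T$. The next three lemmas concern the idealized run.

**Lemma 2** (proved in Appendix C). The estimator (5) uses $O(J\Lambda^2\Gamma/(\alpha\varepsilon^2))$ queries. With probability at least $1-4JKe^{-\Lambda}/\varepsilon$, we have $|\hat c(x)-c(x)|\le13J^2\varepsilon$ for all $x\in S$.

CV-MIX uses about $s$ times fewer queries, so its weights register only part of the shortfall. To describe this part, fix $q$ and draw $w\sim p$. Given $w$, independently generate all the estimates $F_l$ and one probe result $\nu_l$ for each level. With $a=(x,\tau)\sim q$ drawn independently, define
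$$\theta_l\triangleq\frac{\mathbf 1\{\nu_l\lambda_l\le1\}}{1+\nu_l\lambda_l},\qquad \Psi(q)\triangleq\mathbb E\Big[\tau-\frac1\alpha\sum_{l=1}^J\theta_lD_l(a)\Big].\tag{7}$$

The omitted terms $(1-\theta_l)D_l$ can have a large mean after division by $\alpha$. Our key observation is that, averaged over $s$ candidates, they are $\tilde O(\varepsilon)$ with high probability. They can then be absorbed by a small shift of $\tau$, which is not divided by $\alpha$.

**Lemma 3** (Diversification; proved in Appendix D). Let $\pi$ be the equally weighted portfolio of $s$ independent draws from $q$. Then
$$\mathbb E\,c(\pi)\ge\Psi(q)-18J\Lambda\varepsilon.$$

A potential argument shows that the average of $\Psi(q_i)$ is at least the best CVaR in $S$, up to $\tilde O(\varepsilon)$. This gives the guarantee for CV-MIX.

**Lemma 4** (proved in Appendix E). Let $\mathcal H$ be the history of CV-MIX when it leaves its loop, and let $\pi$ be its output. With probability at least $1-3e^{-\Lambda}$, it uses $O(J\Lambda^3\Gamma/(\alpha s\varepsilon^2))$ queries and
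$$\mathbb E[c(\pi)\mid\mathcal H]\ge\max_{x\in S}c(x)-34J\Lambda\varepsilon.$$

Lemmas 2 and 4 lead to the following theorem (proved in Appendix F).

**Theorem 2.** In either model of Sec. 2.2, for every finite $\mathbb W$ and all $p,\alpha,k,T$, CV-DIV satisfies
$$\mathbb E R_T\le\tilde O\Big(s^{-1/4}\sqrt{\Gamma T/\alpha}\Big).$$
CV-MIX on $S=\mathbb X$, with a suitable $\varepsilon$ and a cap of $T$ queries, satisfies
$$\mathbb E\,r_T\le\tilde O\Big(s^{-1/2}\sqrt{\Gamma/(\alpha T)}\Big).$$

With $\Gamma=K$, both bounds match Theorem 1 up to logarithmic factors.

**Remark 1** (Worst-case optimization). If $p$ is uniform and $\alpha=1/|\mathbb W|$, CVaR is the minimum over the environments. For $k=K\ge|\mathbb W|\ge2$ and $T\ge K|\mathbb W|^{5/2}$, the minimax cumulative regret against the best design is therefore $|\mathbb W|^{1/4}\sqrt{KT}$, up to logarithmic factors.

**Remark 2** (GP priors). Suppose, as in [1], that $f$ is a centered GP with variances at most 1. Then $\max|f|\le b\triangleq\sqrt{2\log(2K|\mathbb W|T^2)}$ except with probability $T^{-2}$. Divide the observations by $2b$, add noise to restore unit variance, and run CV-DIV with $\Gamma=K$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $2(\mathbb E\max f^2)^{1/2}=O(b)$ to the regret. The Bayesian regret is thus at most $\tilde O(b\,s^{-1/4}\sqrt{KT/\alpha})$ for every such prior.

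## 5 Conclusion

For unstructured designs, enough environments and long horizons, diversification of effective size $s$ reduces the minimax simple regret of CVaR optimization by $s^{1/2}$ and the cumulative regret by $s^{1/4}$, up to logarithmic factors. The exponents differ because concentrated queries are both the most informative and the most exposed to hidden losses.

Our upper bounds compete with the best design, and our lower bounds assume that only the combined outcome is observed. We have not determined the rates against the best portfolio, with separately observed components, or for particular smooth kernels.

## A Proofs of Theorem 1 and Proposition 1

### A.1 A Testing Lemma

For $z\in\mathbb X$, let
$$Q_z(t)\triangleq\sum_{t'\le t}\pi_{t'}(z)^2,\qquad Q(t)\triangleq\sum_zQ_z(t)\le t.$$
The *$z$-censored transcript* stops at the first $t$ with $Q_z(t)>n_0$, where $n_0$ is specified below. It includes the query at that time but not the observation. If there is no such $t$, it is the full transcript, including $\hat\pi$.

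**Lemma 5.** Let $f_0$ be random and let $f_z(x,w)=f_0(x,w)+\mathbf 1\{x=z\}\ell_z(w)$. Suppose that, for each $z$, the function $\ell_z$ is independent of $f_z$ and $\mathbb E\,\ell_z(w)^2\le1/(4n_0)$ for all $w$. Let $P_z$ be the law of the transcript under $f_z$, averaged over $f_z$.

Let each event $E_z$ be determined by the $z$-censored transcript. If at least $3K/8$ of these events occur on every transcript, then $\frac1K\sum_zP_z(E_z)\ge1/8$.

*Proof.* Let $P_0$ be the law under $f_0$. By convexity and the chain rule, the Kullback–Leibler divergence of the censored $P_z$ from the censored $P_0$ is at most
$$\tfrac12\,\mathbb E\sum_{t:\,Q_z(t)\le n_0}\pi_t(z)^2\,\ell_z(w_t)^2,$$
where the transcript is generated by $f_z$. This transcript is independent of $\ell_z$, so the divergence is at most $1/8$. Pinsker's inequality gives $P_z(E_z)\ge P_0(E_z)-1/4$. Averaging over $z$ gives $3/8-1/4$. $\square$

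### A.2 The Instances

Let $0<\varepsilon\le1/(20s)$. For each design $x$, independently draw a uniformly random set $A_x\subseteq\mathbb W$ of size $\lceil\alpha|\mathbb W|\rceil$. Since $\alpha|\mathbb W|\ge1$, we have $\alpha\le p(A_x)\le2\alpha$.

*Case I: $s<\lceil1/\alpha\rceil$.* Here $s=\min\{k,K\}$. Independently draw uniformly random sets $B_x$ of size $\lfloor\alpha|\mathbb W|/s\rfloor$, so that $\alpha/(2s)\le p(B_x)\le\alpha/s$. Put
$$\ell_x(w)\triangleq\varepsilon\sqrt s\,\mathbf 1\{w\in A_x\}+2s\varepsilon\,\mathbf 1\{w\in B_x\}.$$

*Case II: $s=\lceil1/\alpha\rceil$.* Here $\alpha s\ge1$. Put
$$\ell_x(w)\triangleq\varepsilon\sqrt s\,\mathbf 1\{w\in A_x\}+\varepsilon.$$

In both cases, $0\le\ell_x\le3s\varepsilon<1/2$ and
$$\mathbb E\,\ell_x(w)^2\le2(2\alpha s\varepsilon^2+4\alpha s\varepsilon^2)=12\alpha s\varepsilon^2.$$
Let $f_0(x,w)\triangleq-\ell_x(w)$, so that $f_z(z,\cdot)=0$. Lemma 5 applies with $n_0\triangleq1/(48\alpha s\varepsilon^2)$.

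Under $f_z$ we have $c_*=0$. We claim that every $k$-portfolio satisfies
$$-c(\pi)\ge\Delta_z(\pi)\triangleq\max\Big\{\varepsilon\big(1-\pi(z)\big),\ \varepsilon\sqrt s\sum_{x\ne z}\pi(x)^2\Big\}.\tag{8}$$

For the second term, fix $x\ne z$. On $A_x$ we have $f_z(\pi,\cdot)\le-\varepsilon\sqrt s\,\pi(x)$. Hence $c(\pi)\le v(\pi;\alpha)\le-\varepsilon\sqrt s\,\pi(x)$. Now use $\max_{x\ne z}\pi(x)\ge\sum_{x\ne z}\pi(x)^2$.

The first term is immediate in Case II. In Case I, let $H$ be the union of the sets $B_x$ over the support of $\pi$. There are at most $s$ such sets, so $p(H)\le\alpha$. The maximizer $\tau=v(\pi;\alpha)$ in (1) is nonpositive. Therefore
$$c(\pi)\le\tau-\frac1\alpha\mathbb E\big[(\tau-f_z(\pi,W))\mathbf 1_H\big]\le\frac1\alpha\mathbb E\big[f_z(\pi,W)\mathbf 1_H\big]\le-\varepsilon\big(1-\pi(z)\big).$$
This proves (8). In particular, every instantaneous regret is nonnegative.

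### A.3 Cumulative Regret

Take $\varepsilon\triangleq\frac1{20}\sqrt{K/(\alpha\sqrt s\,T)}$. The assumption on $T$ gives $\varepsilon\le1/(20s)$. Moreover,
$$\varepsilon\sqrt s\,\frac{Kn_0}{16}=\frac{400}{768}\,\varepsilon T\ge\frac{\varepsilon T}2.\tag{9}$$

Let $\sigma$ be the first $t\le T$ with $Q(t)\ge Kn_0/8$, or $T$ if there is none. Define
$$E_z\triangleq\Big\{Q_z(\sigma-1)\le n_0\ \text{ and }\ \sum_{t\le\sigma}\Delta_z(\pi_t)\ge\varepsilon T/2\Big\}.$$
The first condition says that censoring does not occur before time $\sigma$. Hence $E_z$ is determined by the $z$-censored transcript.

Since $Q(\sigma-1)<Kn_0/8$, fewer than $K/8$ designs violate the first condition. At most one design violates the second, by the following case distinction.

* If $Q(\sigma)\ge Kn_0/8$, all but at most one $z$ have $Q_z(\sigma)\le Q(\sigma)/2$. For these $z$, the second term of (8) and (9) give the condition.
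* Otherwise $\sigma=T$, and all but at most one $z$ have $\sum_t\pi_t(z)\le T/2$. For these $z$, the first term of (8) gives the condition.

So at least $K-K/8-1\ge3K/8$ of the events occur. By Lemma 5, the expected regret, averaged over $z$ and the random sets, is at least
$$\frac{\varepsilon T}{16}=\frac1{320}\,s^{-1/4}\sqrt{KT/\alpha}.$$
Some fixed instance has at least this expected regret.

### A.4 Simple Regret

Take $\varepsilon\triangleq\frac1{20}\sqrt{K/(\alpha sT)}\le1/(20s)$. Then $n_0\ge8T/K$. Let
$$E_z\triangleq\{Q_z(T)\le n_0\text{ and }\hat\pi(z)\le1/2\}.$$
Since $Q(T)\le T$, fewer than $K/8$ designs violate the first condition. At most one violates the second. On $E_z$, the simple regret under $f_z$ is at least $\varepsilon/2$ by (8). Lemma 5 gives the lower bound $\varepsilon/16$, which completes the proof of Theorem 1. $\square$

### A.5 Proof of Proposition 1

Let $m\triangleq\lceil\alpha|\mathbb W|\rceil$, so that VaR is the $m$-th smallest outcome. Since $1\le m-1<|\mathbb W|/2$ and $|\mathbb W|\ge K$, we can fix $K$ distinct sets $G_x\subset\mathbb W$ of size $m-1$.

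Let $\varepsilon\triangleq\frac1{16}\sqrt{K|\mathbb W|/T}\le1/(16K)$. Draw independent uniform points $w_x\notin G_x$, and put
$$\ell_x(w)\triangleq2\varepsilon\mathbf 1\{w=w_x\},\qquad f_0(x,w)\triangleq-\tfrac14\mathbf 1\{w\in G_x\}-\ell_x(w).$$
Then $\mathbb E\,\ell_x(w)^2\le8\varepsilon^2/|\mathbb W|$, so Lemma 5 applies with $n_0=8T/K$.

Under $f_z$, the design $z$ has VaR zero and every portfolio has VaR at most zero. Any $\pi$ with $\pi(z)\le1/2$ has VaR at most $-\varepsilon$:

* If two designs $x,x'$ have weight at least $4\varepsilon$, the outcome is at most $-\varepsilon$ on $G_x\cup G_{x'}$. This set has at least $m$ points.
* Otherwise, some $x$ has weight greater than $1-4K\varepsilon>1/2$, so $x\ne z$. The outcome is at most $-\varepsilon$ on the $m$ points of $G_x\cup\{w_x\}$.

Let $E_z$ be the event that $Q_z(T)\le n_0$ and that $\pi_t(z)>1/2$ for at most $T/2$ iterations. As in A.4, at least $3K/8$ of these events occur. Lemma 5 gives an expected regret of at least $\varepsilon T/16=\sqrt{K|\mathbb W|T}/256$. $\square$

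## B Proof of Lemma 1 and the Idealized Run

**Proof of Lemma 1.** It suffices to estimate $f(x,w)$ within $h_l/2$ and add $3h_l/2$. In the unstructured model, average $\lceil8\Lambda/h_l^2\rceil$ observations of each design.

In the kernel model we follow [22]. Select $N\triangleq\lceil72\Gamma\Lambda/h_l^2\rceil$ points $x_i\in S$, each maximizing over $S$ the current posterior variance $\sigma_{i-1}^2$ of a GP with kernel $\kappa$ and unit noise. The points do not depend on the observations, and $N\le T$ by (2). Lemmas 5.3 and 5.4 of [23] give $\sum_i\sigma_{i-1}^2(x_i)\le2\gamma_N^{\mathbb X}/\log2$. Since posterior variances are nonincreasing, $\max_{x\in S}\sigma_N^2(x)\le3\Gamma/N$.

Write the posterior mean at $x$ as $\sum_i\zeta_iy_i$, where $y_i$ are the observations. Then
$$\sigma_N^2(x)=\Big\|\kappa(x,\cdot)-\sum_i\zeta_i\kappa(x_i,\cdot)\Big\|_\kappa^2+\sum_i\zeta_i^2.$$
So the bias and the standard deviation of the posterior mean are each at most $\sigma_N(x)$. With probability at least $1-2e^{-\Lambda}$, its error is at most
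$$(1+\sqrt{2\Lambda})\,\sigma_N(x)\le\sqrt{18\Gamma\Lambda/N}\le h_l/2.\qquad\square$$

**The idealized run.** For the analysis, generate at each step all the $Ms$ probes that could be needed to define $\nu$. Only those that the algorithm inspects count as queries. The idealized run makes three corrections.

1. It clips each $F_l(x)$ to the interval (3).
2. It clips each probe average to within $h_l/4$ of $f(x,w)$.
3. It replaces any $\nu$ that violates (6) by $\min\{s,\,1/q\{u_a\ge h_l/2\}\}$, with $1/0=\infty$. This value satisfies (6).

Each correction is needed with conditional probability at most $2e^{-\Lambda}$. For the first, this is Lemma 1. For the second, it is the Gaussian tail bound.

For the third, the clipped probes are independent given $(q,w,l)$, and their hit probability $\rho$ satisfies
$$q\{u_a>h_l\}\le\rho\le q\{u_a\ge h_l/2\}.$$
If $\rho=0$, then $\nu=s$ and (6) holds. Otherwise, the multiplicative Chernoff bounds show that the $M$-th hit occurs between probes $M/(2\rho)$ and $2M/\rho$, except with probability $2e^{-M/8}=2e^{-\Lambda}$. This implies (6).

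A complete run of either algorithm, ignoring the horizon, generates at most $\Lambda(KT/\alpha)^{O(1)}$ such quantities. For large $C_0$, no correction is needed with probability at least $1-1/T$. On that event the two runs coincide.

## C Proof of Lemma 2

The query count follows from Lemma 1 and $n_l\le2\Lambda h_l^2/(\alpha\varepsilon^2)$.

For each $x$, rounding $v(x;\alpha)$ down to the grid gives a candidate $a_x=(x,\tau_x)$. By (1) and the definition of VaR,
$$\tau_x-\frac1\alpha\mathbb E(u_{a_x})_+\ge c(x)-\varepsilon,\qquad P(u_{a_x}>0)\le\alpha.\tag{10}$$

For any candidate $a=(x,\tau)$, put
$$V(a)\triangleq\tau-\frac1\alpha\sum_{l=1}^J\mathbb E D_l(a),\qquad g(a)\triangleq c(x)+2\varepsilon-V(a).$$
By (4), and by (1) at the threshold $\tau-2\varepsilon$, we have $g(a)\ge0$. By (4) and (10), $V(a_x)\ge c(x)-\varepsilon$, so $g(a_x)\le3\varepsilon$.

Next, drop the levels above $l$ from $V(a)$ and apply (4) to the levels below $l$. This gives
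$$V(a)\le\tau-\frac1\alpha\mathbb E(u_a-4h_l)_+-\frac1\alpha\mathbb E D_l(a)\le c(x)+4h_l-\frac1\alpha\mathbb E D_l(a).$$
Hence $\mathbb E D_l(a)\le\alpha(4h_l+g(a))$, and $\mathbb E D_l(a)^2\le3h_l\alpha(4h_l+g(a))$.

By Bernstein's inequality and $h_l\ge\varepsilon$, with probability at least $1-2e^{-\Lambda}$,
$$\frac{|\hat D_l(a)-\mathbb E D_l(a)|}\alpha\le\sqrt{\frac{6h_l(4h_l+g(a))\Lambda}{\alpha n_l}}+\frac{2h_l\Lambda}{\alpha n_l}\le7\varepsilon+\sqrt{6\varepsilon g(a)}.$$
Take a union bound over the levels and the candidates, and sum over $l$. The expression maximized in (5) then differs from $V(a)$ by at most
$$7J\varepsilon+J\sqrt{6\varepsilon g(a)}\le10J^2\varepsilon+g(a)/2.$$
It is therefore at most $c(x)+12J^2\varepsilon$ for every $a=(x,\tau)$, and at least $c(x)-13J^2\varepsilon$ for $a=a_x$. $\square$

## D Proof of Lemma 3

We use the following Chernoff bound. If $Y$ is a sum of independent variables in $[0,b]$ and $\mathbb EY\le\mu$, then $\mathbb E e^{Y/b}\le e^{(e-1)\mu/b}$. Hence
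$$P(Y>2\mu+b\Lambda)\le e^{-\Lambda}.\tag{11}$$

Generate $w$, $(F_l)$ and $(\nu_l)$ as in (7), independently of the draws $a_1,\dots,a_s\sim q$ that form $\pi$. A bar denotes the average over these $s$ draws.

Condition on $w$, $(F_l)$ and $(\nu_l)$. By (6), the number of $j$ with $u_{a_j}>h_l$ is binomial with mean at most $2s/\nu_l$. By (11) and $\nu_l\le s$, it is at most
$$4s/\nu_l+\Lambda\le5\Lambda s/\nu_l,$$
except with probability $e^{-\Lambda}$. In that case, (4) gives $\bar D_l\le15\Lambda h_l/\nu_l$.

Whether or not $\nu_l\lambda_l\le1$, we have $1-\theta_l\le\nu_l\lambda_l$. Hence, outside an event of probability at most $Je^{-\Lambda}$,
$$(1-\theta_l)\bar D_l\le15\Lambda\varepsilon\qquad\text{for all }l\le J.$$
By (4), it follows that
$$\bar\tau-f(\pi,w)=\bar u\le2\varepsilon+\sum_l\bar D_l\le17J\Lambda\varepsilon+\sum_l\theta_l\bar D_l.$$
On the exceptional event, we use $\bar u\le1$.

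The threshold $\bar\tau-17J\Lambda\varepsilon$ does not depend on $w$. Inserting it in (1) and taking expectations gives
$$\mathbb E\,c(\pi)\ge\mathbb E\bar\tau-17J\Lambda\varepsilon-\frac1\alpha\Big(\mathbb E\sum_l\theta_l\bar D_l+Je^{-\Lambda}\Big)\ge\Psi(q)-18J\Lambda\varepsilon,$$
where the last step uses $e^{-\Lambda}\le\alpha\varepsilon$. $\square$

## E Proof of Lemma 4

Let $m_i(a)$ be the weight of $a$ after step $i$. Let $m_i\triangleq\sum_am_i(a)$, and let $B_i$ be the value of $B$ after step $i$. Put $Z(a)\triangleq D_l(a)/(3h_l)\in[0,1]$.

For the two martingale bounds, let the loop continue for all $n$ steps. The estimates $F_l$ use fresh queries, so we may regard them as generated before $U$. Given everything in a step except $U$, the step is accepted with probability $\mathbf 1\{\nu\lambda_l\le1\}/\nu$. We also use
$$\frac{h_l^2\lambda_l}{3h_l}=\frac\eta\alpha,\qquad h_l^2\lambda_l^2=\varepsilon^2.\tag{12}$$

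**The weight of a good candidate.** Let $x$ attain $c_S\triangleq\max_{x'\in S}c(x')$, and let $a=a_x$ be as in (10). By (3), $\tau_x\ge F_{l+2}(x)$ implies $u_a>0$. In an accepted step $\nu\lambda_lZ(a)\le1$, so lines 4–5 divide the weight of $a$ by at most
$$1+\nu\lambda_lZ(a)+2\nu\lambda_l^2\mathbf 1\{u_a>0\}.$$
In other steps the divisor is 1. By (4), (10) and (12), the expected divisor given the past is at most
$$1+\frac\eta\alpha\mathbb E(u_a)_++2J\alpha\varepsilon^2\le\exp\Big(\frac\eta\alpha\mathbb E(u_a)_++6J\eta\varepsilon\Big).$$

Including line 1 and using (10), the process $e^{i\eta(c_S-7J\varepsilon)}/m_i(a)$ is a nonnegative supermartingale that starts at 1. By Ville's inequality, with probability at least $1-e^{-\Lambda}$,
$$\log m_i\ge\log m_i(a)\ge i\eta(c_S-7J\varepsilon)-\Lambda\qquad\text{for all }i\le n.\tag{13}$$

**The total weight.** We bound the effect of each line on the total weight.

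* Line 1 multiplies it by $1/\mathbb E_{q_i}e^{-\eta\tau}\le e^{\eta\mathbb E_{q_i}\tau}$, by Jensen's inequality.
* Line 4 multiplies it by at most $1-\nu\lambda_l\,\mathbb E_{q_i}Z/(1+\nu\lambda_l)$, since $Z\le1$.
* In a dense step, line 5 multiplies it by at most $e^{-\lambda_l^2/8}$.

To verify the last claim, note that line 4 divides each weight by a number in $[1,2]$. The normalized weights after line 4 are thus at least $q_i/2$. Every candidate with $u_a\ge h_l/2$ has $\tau\ge F_{l+2}(x)$, by (3). By (6), these candidates carry normalized weight at least $1/(4\nu)$. Each loses at least a fraction $\nu\lambda_l^2/2$ of its weight, because $\nu\lambda_l^2\le1$. The total therefore falls by at least a fraction $\lambda_l^2/8$.

Take the expectation given the past and use (7), (12) and $1-y\le e^{-y}$. This shows that
$$m_i\exp\Big(B_i/8-\eta\sum_{j\le i}\Psi(q_j)\Big)$$
is a nonnegative supermartingale. It starts at $m_0\le e^\Lambda$. By Ville's inequality, it stays below $e^{2\Lambda}$ with probability at least $1-e^{-\Lambda}$. Combining this with (13) gives
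$$\eta\sum_{j\le i}\Psi(q_j)\ge i\eta(c_S-7J\varepsilon)+B_i/8-3\Lambda\qquad\text{for all }i\le n.$$

**The output.** When the loop ends, either $B_i\ge24\Lambda$, or $i=n$ and $3\Lambda/(n\eta)\le9\Lambda\varepsilon$. In both cases,
$$\frac1i\sum_{j\le i}\Psi(q_j)\ge c_S-(7J+9\Lambda)\varepsilon.$$
Applying Lemma 3 to each $q_j$ gives $\mathbb E[c(\pi)\mid\mathcal H]\ge c_S-34J\Lambda\varepsilon$.

**The number of queries.** The estimates in a dense step cost $O(\Gamma\Lambda\lambda_l^2/\varepsilon^2)$ queries. Since $B\le24\Lambda+1$ when the loop ends, they cost $O(\Gamma\Lambda^2/\varepsilon^2)$ in total.

An accepted step that is not dense has $\nu=s$, and so requires $U\le1/s$. For a universal constant $C$, the number of all other queries in step $i$, including probes, is therefore at most
$$Y_i\triangleq Ch_l^{-2}\big(\Lambda^2\min\{s,1/U\}+\Gamma\Lambda\mathbf 1\{U\le1/s\}\big),$$
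with $Y_i=0$ if no level is drawn. The $Y_i$ are independent. Since $s\le\Gamma$, they satisfy
$$Y_i\le2C\Gamma\Lambda^2/\varepsilon^2,\qquad \mathbb EY_i\le CJ\big(\Lambda^2(1+\log s)+\Gamma\Lambda/s\big).$$
Apply (11), using $n\le2/(\alpha\varepsilon^2)$, $\log s\le\Lambda$, $s\le\Gamma$ and $\alpha s\le2$. With probability at least $1-e^{-\Lambda}$, the total number of queries is $O(J\Lambda^3\Gamma/(\alpha s\varepsilon^2))$. $\square$

## F Proof of Theorem 2

**Cumulative regret.** The accuracy chosen by CV-DIV satisfies (2), because $\alpha\sqrt s\le2$. It also satisfies
$$\frac{\Gamma}{\alpha\sqrt s\,\varepsilon}\le T\varepsilon=\tilde O\Big(s^{-1/4}\sqrt{\Gamma T/\alpha}\Big).\tag{14}$$
Every instantaneous regret is at most 1, so the result is immediate if $\varepsilon>1/2$.

Otherwise, imagine that the first two stages run to completion, even past the horizon. They query only single designs, whose regret is nonnegative. Stopping them at time $T$ can thus only reduce their regret.

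Let $\mathcal G$ be the event that the real and idealized runs coincide, and that the conclusions of Lemmas 2 and 4 hold in every call. This event is determined before the final draws of CV-MIX. For large $C_0$, its probability is at least $1-2/T$, so its complement contributes at most 2 to the expected regret.

On $\mathcal G$, a best design is never removed. Every design kept after phase $j$ has regret at most $52j^22^{-j}$. We bound the three stages in turn.

1. Phase $j$ makes $\tilde O(\Gamma4^j/\alpha)$ queries, each with regret $O(j^22^{-j})$. Summing over $2^j\le1/(\varepsilon\sqrt s)$ gives $\tilde O(\Gamma/(\alpha\sqrt s\,\varepsilon))$.
2. CV-MIX makes $\tilde O(\Gamma/(\alpha s\varepsilon^2))$ queries, each with regret $O(J^2\varepsilon\sqrt s)$. This also holds if no phase was run, since then $\varepsilon\sqrt s>1/2$. The total is again $\tilde O(\Gamma/(\alpha\sqrt s\,\varepsilon))$.
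3. The number of remaining iterations is at most $T$ and is determined before the final draws. By Lemma 4, their conditional expected regret is at most $34J\Lambda\varepsilon T$.

By (14), each contribution is $\tilde O(s^{-1/4}\sqrt{\Gamma T/\alpha})$.

**Simple regret.** Let $\varepsilon$ be the smallest power of two that is at least $C_1\Lambda^2\sqrt{\Gamma/(\alpha sT)}$. If $\varepsilon>1/2$, any recommendation satisfies the bound.

Otherwise, for a large universal constant $C_1$, condition (2) holds and the query bound in Lemma 4 is at most $T$. Run CV-MIX$(\mathbb X,\varepsilon)$ and recommend its output. If it needs more than $T$ queries, stop it and recommend any design. By Lemma 4 and Appendix B,
$$\mathbb E\,r_T\le34J\Lambda\varepsilon+2/T=\tilde O\Big(s^{-1/2}\sqrt{\Gamma/(\alpha T)}\Big).\qquad\square$$
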